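# Jordan Algebras and the Nonlinear Systems on Which Newton-Type Methods Keep Their Scalar Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Newton-type method written in matrix form can have a lower local order for systems than for a single equation. We ask on which systems no order is lost by any affine-invariant method assembled from values and derivatives with constant coefficients. Let $F$ be analytic with invertible Jacobian, not block triangular in any linear coordinates, and with $\det F'$ not constant. We prove that every such method keeps its scalar order on $F(x)=b$, for all $b$, exactly when $F$ is affinely equivalent to one real equation, one complex equation, or inversion in a simple Jordan algebra, such as matrix inversion. Two explicit methods of scalar order five decide the matter. On every other such system, some methods of arbitrarily high scalar order have order four at almost every root. At a single root with nondegenerate second derivative, the systems that lose no order are the Jordan analogues of matrix function equations. Finally, the identity $R=Q^2$, which lifts the order-six barrier of Janngam and Comemuang, holds at all roots exactly when $F'^{-1}F''$ comes from a solution of the oriented associativity (WDVV) equations. Schwarz–Christoffel parameter problems give fully coupled examples in every dimension.

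2020 *Mathematics Subject Classification.* 65H10; 17C50; 17A05; 53D45.

*Key words and phrases.* nonlinear systems; Newton-type methods; order of convergence; Jordan algebra; associativity equations.

## 1. Introduction

High-order methods for a system $F(x)=b$ in $\mathbb R^n$ are often designed for a single equation and then rewritten with Jacobians in place of derivatives. For one equation the attainable order is now known: Colbrook [6] has proved the bound conjectured by Kung and Traub [18], and Castro Marín [5] has established the corresponding upper bound for systems. The methods themselves do not transfer so well. Put $G=F-b$ and, at the current iterate $x$,

$$J=F'(x),\quad u=J^{-1}G(x),\quad y=x-u,\quad v=J^{-1}G(y),\quad P_t=I-J^{-1}F'(x-tu). \tag{1}$$

The scheme of Wang [21],

$$z=y-\left(I+P_1+\tfrac54P_1^2\right)v,\qquad x_+=z-\left(I+P_1+\tfrac32P_1^2\right)J^{-1}G(z), \tag{2}$$

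has order eight when $n=1$. Janngam and Comemuang [16] showed that it has order six on a general system, as do related schemes such as that of [20]. They traced the loss to the difference $R-Q^2$, where

$$Q=\tfrac12J^{-1}F''(x)[u,\cdot\,],\qquad R=\tfrac12J^{-1}F''(x)[Qu,\cdot\,], \tag{3}$$

and found two situations in which order eight returns. In both, the orbit is confined to a line.

On which systems is the scalar order the true order, from every direction and for every method? Decoupled equations are one example. Matrix inversion is another, since scalar iterations apply to it through the functional calculus [13]. Our main result says that, in a precise sense, there is little else.

We consider analytic $F$, one-step local order, and the affine-invariant methods defined in Section 2. Suppose that $F$ cannot be made block triangular and that $\det F'$ is not constant. Theorem 5.4 shows that all methods keep their scalar order, for all right-hand sides, exactly when $F$ is a real equation, a complex equation, or inversion in a simple Jordan algebra, up to affine changes. It is enough to test the two methods

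$$\Phi_1(x)=y-\left(I+P_1+\tfrac54P_1^2\right)v,\qquad \Phi_2(x)=y-\left(I+8P_{1/2}+5P_{1/2}^2\right)v+6P_{1/2}^2u, \tag{4}$$

each of which uses two residuals and two Jacobians and has scalar order five. For such a system, scalar order conditions are therefore either valid at every order or guarantee nothing beyond order four.

The proof treats $F'^{-1}F''$ as a multiplication on $\mathbb R^n$. Section 3 shows that the methods (4) measure two identities of degree four. The first makes the multiplication power-associative, so the structure theory of Albert [1, 2] and Kokoris [17] applies. Section 4 uses it to settle the question at a single nondegenerate root. Section 5 lets the root vary. The main difficulty there is to show that the radical of the algebra does not move with the point, so that no nondegeneracy of $F''$ need be assumed. Section 6 returns to the identity $R=Q^2$, identifies it with the oriented associativity equations [9, 19], and gives fully coupled systems of every size on which (2) has order eight.

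The expansion in trees that we use is the analogue of Butcher's for Runge–Kutta methods, where scalar and vector order can also differ [4]. The closest results on the Jordan side appear to be those of Bertram [3], whose Liouville theorem starts from a given Jordan algebra, and of Hildebrand [14], who obtains Jordan algebras from gradient maps for which the tensor (15) below vanishes. Here both the algebra and the vanishing of that tensor are conclusions.

## 2. Notation

Throughout, $D\subseteq\mathbb R^n$ is open and convex, $F:D\to\mathbb R^n$ is real analytic, and $F'(x)$ is invertible for all $x\in D$. Every $x^*\in D$ is a simple zero of $G=F-F(x^*)$, and we call it a *root*. At each point put

$$B_k=F'^{-1}F^{(k)},\qquad ab=L_ab=B_2[a,b],\qquad u^{k+1}=u\,u^k.$$

This product makes $\mathbb R^n$ a commutative algebra $\mathcal A(x)$, in general not associative. Differentiation in the direction $h$ gives

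$$\partial_hF'=F'L_h,\qquad (\partial_hB_2)[a,b]=B_3[h,a,b]-h(ab). \tag{5}$$

We also need the forms

$$\theta(a)=\operatorname{tr}L_a=\partial_a\log|\det F'|,\qquad \beta(a,b)=\theta(ab). \tag{6}$$

In this notation $Q=\frac12L_u$, $R=\frac14L_{u^2}$ and $\beta(u,u)=4\operatorname{tr}R$.

Two maps are *affinely equivalent* if they differ by invertible affine changes of the unknowns and of the values. We call $F$ *reducible* if $F'(x)W$ is independent of $x$ for some subspace $0\ne W\ne\mathbb R^n$. This means that $F$ has the form $(f(\xi),g(\xi,\eta))$, $\eta\in W$, in suitable linear coordinates. By (5), $F'(x)W$ is constant exactly when $W$ is an ideal of every $\mathcal A(x)$.

*Steps* (vectors) and *weights* (matrices) are the expressions produced by finitely many applications of the following rules.

1. The vector $0$ is a step and $I$ is a weight.
2. If $d,d_1,d_2,\dots$ are steps, then $J^{-1}G(x+d)$ is a step. The matrices $J^{-1}F^{(k+1)}(x+d)[d_1,\dots,d_k,\cdot\,]$, $k\ge0$, and $J^{-1}\int_0^1F'(x+d+td_1)\,dt$ are weights.
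3. Steps and weights are each closed under linear combinations with constant coefficients. A product of weights is a weight, and a weight times a step is a step.
4. A weight that equals a nonzero multiple of $I$ at $x=x^*$ may be inverted.

A *method* is a formula $\Phi(x)=x+d$ with $d$ a step. The class includes the methods of Newton, Halley and Jarratt and the three-step schemes of [16, 20, 21], and every member is affine invariant. Formulas that use individual coordinates or inner products are not included.

A method has *order at least $p$ at $x^*$* if $\Phi(x^*+\varepsilon)-x^*=O(\|\varepsilon\|^p)$. It has *scalar order at least $p$* if this holds whenever $n=1$. The root $x^*$ is *scalar-like* if, for every $p$, every method of scalar order at least $p$ has order at least $p$ at $x^*$. We write $O_p$ for $O(\|\varepsilon\|^p)$.

*Monomials* are defined recursively: $\varepsilon$ is one, and so is $B_k[m_1,\dots,m_k]$ whenever $k\geq2$ and $m_1,\dots,m_k$ are. The *image* of $m$ is $\langle m\rangle=\prod_kc_k^{j_k}$, where the $c_k$ are indeterminates and $j_k$ counts the occurrences of $B_k$. It determines the degree $1+\sum(k-1)j_k$ of $m$.

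By Taylor's formula, the Neumann series and induction on the rules, every step is a series of monomials. Likewise a weight applied to a vector $w$ is a series of monomials with one $\varepsilon$ replaced by $w$. Hence

$$\Phi(x^*+\varepsilon)-x^*=\sum_m\gamma_m\,m(\varepsilon), \tag{7}$$

with the $B_k$ taken at $x^*$ and with $\gamma_m$ independent of $F$ and $n$. For $n=1$ the $B_k$ are arbitrary numbers. The scalar order is therefore at least $p$ exactly when, in each degree below $p$, the coefficients of the monomials with a given image sum to zero.

## 3. The two fourth-order defects

We first describe the directions in which no order is lost.

**Proposition 3.1.** *For a root $x^*$ and a vector $w\ne0$ the following are equivalent.*

(i) *For every $p$, every method of scalar order at least $p$ satisfies $\Phi(x^*+tw)-x^*=O(t^p)$.*

(ii) *$m(w)=m'(w)$ whenever $\langle m\rangle=\langle m'\rangle$.*

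(iii) *Some subspace $V$ carries a commutative associative product with unit $w$ in which, for suitable $a_k\in V$ and all small $\zeta\in V$,*

$$F'(x^*)^{-1}G(x^*+\zeta)=\varphi(\zeta):=\zeta+\sum_{k\ge2}\frac{a_k\zeta^k}{k!}. \tag{8}$$

*Proof.* Assume (i). For steps $d_1,\dots,d_k$, the mixed difference

$$\sum_{K\subseteq\{1,\dots,k\}}(-1)^{k-|K|}J^{-1}G\Big(x+\sum_{i\in K}d_i\Big)$$

is a step, and it equals $B_k[d_1,\dots,d_k]+O(\|\varepsilon\|\prod\|d_i\|)$. Starting from $u=\varepsilon+O_2$, we obtain for each monomial $m$ of degree $q$ a step $d_m=m(\varepsilon)+O_{q+1}$. Let $\langle m\rangle=\langle m'\rangle$, and add $d_m-d_{m'}$ to the result of $j$ Newton steps, where $2^j>q$. This method has scalar order at least $q+1$, and its error is $m(\varepsilon)-m'(\varepsilon)+O_{q+1}$. This gives (ii).

Assume (ii). Then $\pi\langle m\rangle=m(w)$ defines a linear map $\pi:\mathbb R[c_2,c_3,\dots]\to\mathbb R^n$ with $\pi(1)=w$ and

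$$B_k[\pi q_1,\dots,\pi q_k]=\pi(c_kq_1\cdots q_k).$$

Taking $q_2=\dots=q_k=1$ shows that the kernel of $\pi$ is an ideal. The range $V$ thus inherits a product, and (8) holds with $a_k=\pi(c_k)$.

Finally, under (iii), $m(w)$ is obtained from $\langle m\rangle$ by substituting $a_k$ for $c_k$, and (i) follows from (7). □

The two situations of [16, Section 4.1] are instances of (iii) with $\dim V=1$. A root is scalar-like exactly when (ii) holds for all $w$. The proof shows that this notion is unchanged if only methods using $F$ and $F'$ are admitted.

The four monomials of degree at most three have different images, so an order up to four is never lost. In degree four two pairs share an image, and their differences are

$$\Delta_1(u)=u^2u^2-u^4,\qquad \Delta_2(u)=B_3[u,u,u^2]-u\,B_3[u,u,u]. \tag{9}$$

**Proposition 3.2.** *The methods (4) satisfy*

$$\Phi_1(x)-x^*=\tfrac18\Delta_1(\varepsilon)+O_5,\qquad \Phi_2(x)-x^*=\tfrac18\big(\Delta_1(\varepsilon)-\Delta_2(\varepsilon)\big)+O_5. \tag{10}$$

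*Proof.* Take the $B_k$ at $x$, and put $X=u\,B_3[u,u,u]$ and $Y=B_3[u,u,u^2]$. We have

$$v=\tfrac12u^2-\tfrac16B_3[u,u,u]+O_4,\qquad P_t=tL_u-\tfrac12t^2B_3[u,u,\cdot\,]+O_3.$$

Let $\delta=y-x^*$. Expanding $G(x^*)=0$ at $y$ gives $v-(I-P_1)\delta+\frac12\delta^2=O_5$. Modulo $O_5$, therefore,

$$\delta-v=P_1v+P_1^2v+\tfrac18u^2u^2=\tfrac12u^3-\tfrac16X-\tfrac14Y+\tfrac12u^4+\tfrac18u^2u^2.$$

Since $\frac14P_1^2v=\frac18u^4+O_5$, the first formula follows. For $P=P_{1/2}$ we have, to the same accuracy,

$$Pv=\tfrac14u^3-\tfrac1{12}X-\tfrac1{16}Y,\qquad P^2v=\tfrac18u^4,\qquad P^2u=\tfrac14u^3-\tfrac1{16}(X+Y).$$

Thus $8Pv+5P^2v-6P^2u=\frac12u^3-\frac7{24}X-\frac18Y+\frac58u^4$. Subtracting this from $\delta-v$ gives the second formula. Replacing $u$ by $\varepsilon$ and $x$ by $x^*$ in (9) costs $O_5$. □

## 4. What one root determines

We use the following facts about finite-dimensional commutative algebras over $\mathbb C$. A *Jordan algebra* is one in which $L_u$ and $L_{u^2}$ always commute.

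**(A)** [1] If $u^2u^2=u^4$ identically, then $\mathcal A$ is *power-associative*: every element generates an associative subalgebra. For an idempotent $e$, the operator $L_e$ is diagonalisable with eigenvalues in $\{0,\frac12,1\}$. Its eigenspaces $\mathcal A_0$ and $\mathcal A_1$ are subalgebras, and $\mathcal A_0\mathcal A_1=0$.

**(B)** [2, 17] A power-associative $\mathcal A$ has a largest ideal $N$ consisting of nilpotent elements, called its radical. The quotient $S=\mathcal A/N$ is zero or a semisimple Jordan algebra, that is, a direct sum of simple Jordan algebras with unit. We write $\bar a$ for the image of $a$ in $S$.

**(C)** [10, 15] Let $S$ be a semisimple Jordan algebra. A *frame* is a set $e_1,\dots,e_r$ of mutually orthogonal primitive idempotents with sum $1$.

- Every element is annihilated by its generic minimal polynomial, whose $r$ roots, the *spectral values*, depend continuously on the element. On a dense set they are distinct, and the element is then $\sum\lambda_ie_i$ for some frame.
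- Every primitive idempotent lies in a frame. A frame gives a decomposition $S=\bigoplus_{i\le j}S_{ij}$ with $S_{ii}=\mathbb Ce_i$, and $\sum\lambda_ie_i$ acts on $S_{ij}$ as $\frac12(\lambda_i+\lambda_j)$.
- The sum $\operatorname{Tr}a$ of the spectral values of $a$ is the sum of its coordinates in the $S_{ii}$. The form $\operatorname{Tr}(ab)$ is nondegenerate, and $\operatorname{Tr}((ab)c)=\operatorname{Tr}(a(bc))$.
- In a simple ideal, the nilpotent elements span the kernel of $\operatorname{Tr}$ and the primitive idempotents $e$ form a connected set. Unless the ideal has dimension one, $\frac12$ is an eigenvalue of each such $L_e$.

**(D)** [11] A semisimple Jordan algebra is rigid: its orbit under changes of basis is open in the variety of Jordan products.

The assertion about nilpotent elements in the next lemma goes back to Gerstenhaber [12].

**Lemma 4.1.** *Let $\mathcal A$ be power-associative. Every eigenvalue of $L_u$ has the form $\frac12(\lambda+\lambda')$, where each of $\lambda,\lambda'$ is $0$ or a spectral value of $\bar u$. In particular $L_u$ is nilpotent if $u$ is. Moreover $\theta(a)=\bar\theta(\bar a)$, where on each simple ideal of $S$ the form $\bar\theta$ is $\operatorname{Tr}$ times a positive element of $\frac12\mathbb Z$. The kernel of $\beta$ is $N$.*

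*Proof.* Let $\Lambda$ consist of $0$ and the spectral values of $\bar u$. Since $N$ is nil, $q(u)=0$ for some polynomial $q$ whose zero set is $\Lambda$. Suppose $2\zeta\notin\Lambda+\Lambda$. Then $f(t)=t^2-2\zeta t$ is injective on $\Lambda$ and has nonzero derivative there. Hermite interpolation gives polynomials $g,k$ with $g(f(t))-t=q(t)^2k(t)$. Hence

$$g(f(w))-w=q(w)\cdot(qk)(w)\qquad(w\in\mathcal A).$$

Both factors on the right vanish at $w=u$. Differentiating there shows that the derivative $2(L_u-\zeta I)$ of $w\mapsto f(w)$ is invertible. This proves the first assertion.

Consequently $\theta$ descends to $S$ and vanishes on its nilpotent elements, so it is a multiple of $\operatorname{Tr}$ on each simple ideal. A primitive idempotent of $S$ lifts to an idempotent $e$ of $\mathcal A$, inside the associative subalgebra generated by any preimage. The multiple is then $\theta(e)=\dim\mathcal A_1+\frac12\dim\mathcal A_{1/2}$. The last assertion follows from (C). □

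An element of $S$ is *central* if it is a linear combination of the units of the simple ideals. An element of a real algebra is called central if it is so in the complexification.

**Lemma 4.2.** *Let $T$ be a symmetric $k$-linear map of a semisimple Jordan algebra $S$ into itself, and put $t(u)=T[u,\dots,u]$. Suppose that $T[u,\dots,u,u^2]=u\,t(u)$. If $k$ is even, suppose also that $u^2t(u)=u(u\,t(u))$. Then $t(u)=su^k$ with $s$ central.*

*Proof.* Fix a frame and let $f(\lambda)$ be the component of $t(\sum\lambda_ie_i)$ in $S_{jl}$. The first hypothesis reads

$$\sum_i\lambda_i^2\,\partial_if=\tfrac k2(\lambda_j+\lambda_l)f.$$

Suppose $f\ne0$, and let $d_i$ be its degree in $\lambda_i$. Comparing coefficients of $\lambda_i^{d_i+1}$ gives $d_i=\frac k2(\delta_{ij}+\delta_{il})$. For $j\ne l$ this is impossible if $k$ is odd. If $k$ is even, the second hypothesis gives $(\lambda_j-\lambda_l)^2f=0$, which again excludes $j\ne l$. For $j=l$ we obtain $f=s_j\lambda_j^ke_j$.

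Thus $t(u)=su^k$ on the span of the frame, where $s=\sum s_je_j=t(1)$ does not depend on the frame. By density this holds on $S$. Every primitive idempotent is an eigenvector of $L_s$, and by connectedness the eigenvalue is constant on each simple ideal. Hence $s$ is central. □

Call a root *nondegenerate* if $\beta$ is nondegenerate there, or if $F''(x^*)[u,u]\ne0$ for all real $u\ne0$. The first condition holds for a generic second derivative.

**Theorem 4.3 (One root).** *A nondegenerate root $x^*$ is scalar-like if and only if $\mathbb R^n$ carries a semisimple Jordan product in which*

$$F'(x^*)^{-1}G(x^*+\zeta)=\zeta+\sum_{k\ge2}\frac{s_k\zeta^k}{k!}\qquad\text{with all }s_k\text{ central}. \tag{11}$$

*The form (11) is sufficient at any root, degenerate or not.*

*Proof.* Assume (11). Any $w$ generates, together with the central elements, an associative subalgebra. On it $B_k[a_1,\dots,a_k]=s_ka_1\cdots a_k$, so Proposition 3.1(ii) holds.

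Conversely, let $x^*$ be scalar-like. Then $\Delta_1=0$, so $\mathcal A(x^*)$ is power-associative. By Lemma 4.1 the radical of its complexification is spanned by the real kernel of $\beta$. If that kernel were nonzero, it would contain a nonzero element of square zero. Either form of nondegeneracy therefore gives $N=0$. By Proposition 3.1(ii), each $B_k$ satisfies the hypotheses of Lemma 4.2, and $s_k=B_k[1,\dots,1]$ is real. □

Such a system thus splits into equations $f_j(X_j)=0$, where $f_j$ is an analytic function of one variable, $X_j$ ranges over a simple Jordan algebra, and the root is a scalar element. For a quadratic system only $B_2$ occurs. In that case (A) and Section 3 show that any root is scalar-like as soon as $\Phi_1$ has order at least five there.

**Corollary 4.4.** *Let $F(X)=X^{-1}$ in a real semisimple Jordan algebra. At every invertible $X$ the root is scalar-like, and*

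$$B_3[u,u,u]=\tfrac32B_2[u,B_2[u,u]]. \tag{12}$$

*Proof.* At $X=1$ both statements follow from $(1+\zeta)^{-1}=\sum(-\zeta)^k$. Let $U_a$ be the quadratic representation, $U_aX=2a(aX)-a^2X$ in the Jordan product. For invertible $a$ and $X$ one has [10]

$$U_a1=a^2,\qquad (U_aX)^{-1}=U_a^{-1}X^{-1}. \tag{13}$$

So $F$ near $a^2$ is linearly equivalent to $F$ near $1$, and the squares fill a neighbourhood of $1$. The identities (12) and those of Proposition 3.1(ii) are rational in $X$. They therefore hold wherever $X$ is invertible. □

## 5. What all the roots determine

Until the end of the proof of Theorem 5.3 we assume that

$$\Delta_1=\Delta_2=0\quad\text{at every point of }D. \tag{14}$$

Fix $x_0\in D$ and extend $F$ holomorphically near it. The identities (14) persist, and we work with the complexified algebra $\mathcal A=\mathcal A(x_0)$. Define the symmetric tensor

$$T[a,b,c]=B_3[a,b,c]-\tfrac12\big(a(bc)+b(ca)+c(ab)\big), \tag{15}$$

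which for $n=1$ is the Schwarzian derivative. By (14),

$$T[u,u,u^2]=u\,T[u,u,u]. \tag{16}$$

Differentiating (16) in $u$ gives the operator identity

$$2T[u^2,u,\cdot\,]+2T[u,u,\cdot\,]L_u=L_{T[u,u,u]}+3L_uT[u,u,\cdot\,]. \tag{17}$$

The tensor $T$ measures how the algebra changes with the point. Put $\Gamma_h=I+\frac12L_h$. By (5),

$$a*_hb:=\Gamma_h\,B_2(x_0+h)[\Gamma_h^{-1}a,\Gamma_h^{-1}b]=ab+T[h,a,b]+O(\|h\|^2). \tag{18}$$

The product $*_h$ is isomorphic to that of $\mathcal A(x_0+h)$, so it is power-associative.

For an idempotent $e\in\mathcal A$ with $\bar e$ primitive, put

$$\ell(a)=\operatorname{Tr}(\bar e\bar a),\qquad s(e)=\ell(T[e,e,e]).$$

We regard $\ell$ as a form on $S$ as well.

**Lemma 5.1.** *The number $s(e)$ depends only on the simple ideal of $S$ containing $\bar e$. It is zero if that ideal has dimension greater than one.*

*Proof.* Put $t=T[e,e,e]$, $M=T[e,e,\cdot\,]$ and $s=s(e)$. By (16) we have $et=t$, so $t-se\in N$. Let $\Pi=4(L_e-L_e^2)$, the projection onto $\mathcal A_{1/2}$. Differentiating

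$$(e*_he)*_h(e*_he)=e*_h(e*_h(e*_he))$$

at $h=0$ gives $\Pi M=0$. Then (17) with $u=e$ gives $\Pi L_t=0$, that is, $\Pi L_{t-se}=-\frac s2\Pi$. Since $L_{t-se}$ is nilpotent, $s=0$ whenever $\mathcal A_{1/2}\ne0$. By (C) this covers every ideal of dimension greater than one.

Suppose that $\mathcal A_{1/2}=0$. Any idempotent lifting $\bar e$ has the form $e+n_1+n_0$ with $n_\mu\in N\cap\mathcal A_\mu$. Then $n_0^2=n_0$ and $n_1^2=-n_1$, so both vanish. For a one-dimensional ideal, therefore, either every lift has $s=0$ or there is only one lift. □

**Proposition 5.2.** *The radical of $\mathcal A(x)$ is locally constant on the open set where $\beta$ has maximal rank.*

*Proof.* Let $x_0$ lie in that set. We may assume $S\ne0$. The argument has four steps.

*Step 1: a fixed quotient.* Let $N_h$, $\theta_h$ and $\beta_h$ be the radical and the forms (6) of $*_h$. The spaces $N_h=\ker\beta_h$ have constant dimension and vary analytically. By (D) the quotients lie in the orbit of $S$, and the orbit map has local analytic sections. There are therefore surjective homomorphisms

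$$\pi_h:(\mathbb C^n,*_h)\to S,\qquad \pi_ha=\bar a+\omega(h,a)+O(\|h\|^2),$$

with kernel $N_h$ and with $\omega$ bilinear. The multiples in Lemma 4.1 are discrete and continuous in $h$, so $\theta_h=\bar\theta\circ\pi_h$.

Fix an idempotent $e$ with $\bar e$ primitive. Put $\mathcal E=\mathcal A_0\oplus\mathcal A_1$ and $\rho(h,a)=\ell(\omega(h,a))$. For $a\in\mathcal E$ we have $\bar e\bar a=\ell(a)\bar e$, so $\ell(\bar a\bar c)=\ell(a)\ell(c)$ for all $c$. Differentiating $\pi_h(a*_hb)=\pi_ha\,\pi_hb$ and applying $\ell$ gives

$$\ell(T[h,a,b])=\rho(h,a)\ell(b)+\ell(a)\rho(h,b)-\rho(h,ab)\qquad(a,b\in\mathcal E). \tag{19}$$

*Step 2: a trace identity.* For $(h,w)$ near $(0,e)$, the element $\pi_hw$ has one spectral value $\lambda$ near $1$, and the others are near $0$. By Lemma 4.1, $\lambda$ is the only eigenvalue near $1$ of the operator $L=w*_h(\cdot)$. Let $\Pi_w$ be the corresponding spectral projection at $h=0$, and let $\nu$ be its rank.

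Take $h=0$ and $w\in\mathcal E$ near $e$. Then $\lambda=\ell(w)$ is a simple eigenvalue of multiplication by $\bar w$ in $S$, with right eigenvector $\bar e$ and left eigenvector $\ell$. Hence $d\lambda=\ell(dw)+\rho(dh,w)$. On the other hand, the first-order perturbation formula for a cluster of eigenvalues gives

$$d(\nu\lambda^j)=j\operatorname{tr}(\Pi_wL_w^{j-1}dL),\qquad dL=L_{dw}+T[dh,w,\cdot\,].$$

Comparing the two expressions, for all $a,h$ and $j=1,2$,

$$\operatorname{tr}(\Pi_wL_a)=\nu\,\ell(a),\qquad \operatorname{tr}\big(\Pi_wL_w^{j-1}T[h,w,\cdot\,]\big)=\nu\,\ell(w)^{j-1}\rho(h,w).$$

Now multiply (17), with $u=w$, by $\Pi_w$ and take the trace. Since $\Pi_w$ commutes with $L_w$, we obtain

$$2\rho(w^2,w)=\ell(T[w,w,w])+\ell(w)\rho(w,w).$$

Together with (19) this gives

$$2\rho(w^2,w)+\rho(w,w^2)=3\ell(w)\rho(w,w). \tag{20}$$

This identity is polynomial in $w$, so it holds on all of $\mathcal E$.

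*Step 3: solving (19) and (20).* We claim that

$$\rho(w,w)=s(e)\ell(w)^2,\qquad \ell(T[w,w,w])=s(e)\ell(w)^3\qquad(w\in\mathcal E). \tag{21}$$

On $\mathcal E$ put $\rho_0=\rho-s(e)\,\ell\otimes\ell$ and $\tau=\ell\circ T-s(e)\,\ell^{\otimes3}$. Then (19) and (20) hold with $\rho_0,\tau$ in place of $\rho,\ell\circ T$. The form $\tau$ is symmetric, and $\rho_0(e,e)=\tau(e,e,e)=0$. Let $K_\mu=\mathcal A_\mu\cap\ker\ell$ for $\mu=0,1$, so that $\mathcal E=\mathbb Ce\oplus K_0\oplus K_1$.

For $a\in K_\mu$, the terms of (20) linear in $a$ at $w=e+a$ give

$$(2\mu-1)\big(2\rho_0(a,e)+\rho_0(e,a)\big)=0.$$

By (19), the symmetry $\tau(a,e,e)=\tau(e,e,a)$ gives $\rho_0(a,e)=(1-\mu)\rho_0(e,a)$. Both numbers therefore vanish, and $\rho_0(e,\cdot)=\rho_0(\cdot,e)=0$.

Now (19) gives $\tau(e,\cdot,\cdot)=0$. For $c\in\mathcal E$ and $a_0\in K_0$ it follows that $\rho_0(c,a_0)=\tau(c,e,a_0)=0$. The quadratic terms of (20) at $w=e+a_0+a_1$, with $a_\mu\in K_\mu$, then reduce to

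$$3\rho_0(a_1,a_1)=\rho_0(a_0,a_1).$$

Since $a_0$ is arbitrary, both sides vanish. Thus $\rho_0$ is skew-symmetric. Then (20) gives $\rho_0(w^2,w)=0$, and (19) gives $\tau(w,w,w)=0$. This proves (21).

*Step 4: summing over a frame.* By Lemma 5.1 the numbers $s(e)$ define a central element $s\in S$. Let $\bar u=\sum\lambda_i\bar e_i$ with the $\lambda_i$ distinct and nonzero. Each $\bar e_i$ lifts to an idempotent $e_i$ in the associative subalgebra generated by $u$, and then $u$ lies in the space $\mathcal E$ of $e_i$. By (C), $\bar\theta=\sum_i\bar\theta(\bar e_i)\ell_i$. Summing (21) with these weights gives

$$\bar\theta(\omega(u,u))=\bar\theta(s\bar u^2),\qquad \theta(T[u,u,u])=\bar\theta(s\bar u^3). \tag{22}$$

By density, (22) holds for all $u$.

The form $\sigma(h,a)=\bar\theta(\omega(h,a))$ is the derivative of $\theta_h(a)$. By (18) it equals $\operatorname{tr}T[h,a,\cdot\,]$, so it is symmetric. The right-hand sides of (22) depend only on $\bar u$. Polarisation therefore shows that $\sigma$ and $\theta\circ T$ vanish whenever one argument lies in $N$. The derivative of $\beta_h(a,b)$ is

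$$\sigma(h,ab)+\theta(T[h,a,b]),$$

and so it vanishes for $a\in N$.

Let $a(h)\in N_h$ be analytic. Differentiating $\beta_h(a(h),\cdot)=0$ now shows that the first derivatives of $a$ at $0$ lie in $N$. The radical of $\mathcal A(x_0+h)$ is $\Gamma_h^{-1}N_h$, and $L_hN\subseteq N$. As a point of the Grassmannian, the radical thus has zero derivative at $x_0$. This holds at every point of maximal rank. □

**Theorem 5.3 (Normal form).** *Under (14), $F$ is affinely equivalent to*

$$(\xi_1,\dots,\xi_m,\eta)\mapsto\big(f_1(\xi_1),\dots,f_m(\xi_m),\,g(\xi,\eta)\big), \tag{23}$$

*where either group of variables may be absent and $\det\partial_\eta g$ does not depend on $\eta$. Each $f_j$ is a function of one real variable, a holomorphic function of one complex variable, or inversion in a simple real Jordan algebra of dimension at least three.*

*Proof.* By Proposition 5.2, the real kernel of $\beta$ is a fixed subspace $N$ on some ball. By analyticity, $N$ is an ideal and $\theta$ vanishes on it throughout $D$. Hence $F=(f(\xi),g(\xi,\eta))$ with $\eta\in N$, and by (6), $\det\partial_\eta g$ does not depend on $\eta$. The tensors $B_k$ of $f$ are those of $F$ modulo $N$. We may therefore assume that $\mathcal A(x)$ is semisimple on a ball.

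At a point $x_0$ of this ball, (16) and Lemma 4.2 give $T[u,u,u]=su^3$ with $s$ central. So every operator $T[h,a,\cdot\,]$ preserves the simple ideals of the complexification. By Lemma 5.1, $T$ vanishes on those of dimension greater than one.

Let $c$ be the unit of one of these ideals, and put $c(h)=\pi_h^{-1}c$. The projection $E(h)=c(h)*_h(\cdot)$ has derivative $\dot E=T[h,c,\cdot\,]+L_{\dot c}$, which commutes with $E=E(0)$. Differentiating $E(h)^2=E(h)$ gives $(2E-I)\dot E=0$, so $\dot E=0$. Since $\Gamma_h$ also commutes with $E$, the projection $\Gamma_h^{-1}E(h)\Gamma_h$ onto the corresponding ideal of $\mathcal A(x_0+h)$ has zero derivative. The complex simple ideals are thus constant on the ball. Grouping them with their conjugates, we find that $F$ splits into blocks whose algebras are real and simple.

A block whose algebra is $\mathbb R$ is a scalar function. For a block whose algebra is $\mathbb C$, the constant complex structure $\mathcal I=i(E-\bar E)$ commutes with every $L_h$. By (5), $F'\mathcal IF'^{-1}$ is then constant, and the block is holomorphic.

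On any other block $T=0$. This expresses $F'''$ through $F'$ and $F''$, so the block is determined by its Taylor polynomial of degree two at $x_0$. In the Jordan algebra of the block at $x_0$, consider

$$h\mapsto F(x_0)+2F'(x_0)\big((1-\tfrac12h)^{-1}-1\big).$$

This map has the same Taylor polynomial of degree two, and it satisfies $T=0$ by (12). The two maps therefore coincide near $x_0$, and by analyticity throughout the domain. □

**Theorem 5.4 (Classification).** *Let $F$ be irreducible and let $\det F'$ be non-constant. The following are equivalent.*

(i) *Both methods (4) have order at least five on a set of roots of positive measure.*

(ii) *Every root is scalar-like.*

(iii) *Either $n=1$; or $n=2$ and $F$ is affinely equivalent to a holomorphic function; or $n\geq3$ and $F$ is affinely equivalent to inversion in a simple real Jordan algebra.*

*If these fail, there are methods of arbitrarily high scalar order whose order is exactly four at almost every root.*

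*Proof.* By Proposition 3.2 and analyticity, (i) is equivalent to (14). Under (14), irreducibility leaves a single block in (23). It cannot be $g$, because $\det F'$ is not constant. This gives (iii). Theorem 4.3 and Corollary 4.4 show that (iii) implies (ii), and (ii) implies (i) because both methods have scalar order at least five.

If (14) fails, some $\Delta_i$ is a nonzero polynomial in $u$ at almost every point. Add $\Delta_i(u)$, computed at the current iterate, to the result of $j\ge3$ Newton steps. The added step vanishes when $n=1$, so the scalar order is $2^j$. The error on $F$ is $\Delta_i(\varepsilon)+O_5$. □

The list in (iii) is explicit. Over $\mathbb C$, inversion in a simple Jordan algebra of dimension at least three is linearly equivalent to one of the following [15]:

- $X\mapsto X^{-1}$ on all square matrices, on symmetric matrices, or on skew-symmetric matrices of even size;
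- the Kelvin transformation $x\mapsto x/q(x)$ of a nondegenerate quadratic form $q$;
- one exceptional map in dimension 27.

The real systems are the real forms of these maps, and the complex maps themselves regarded as real. All have poles. Hence *an irreducible polynomial or entire system with $n\ge3$ and non-constant Jacobian determinant fails one of the two tests (4) at almost every root.*

### 5.1. The excluded cases

If the determinant is constant and no order is lost, then Newton's method is already exact.

**Proposition 5.5.** *Suppose that $\det F'$ is constant and every root is scalar-like. Then Newton's method, started near a root, reaches it in at most $\lceil\log_2(n+1)\rceil$ steps.*

*Proof.* Here $\beta=0$, so by Lemma 4.1 every element of every $\mathcal A(x)$ is nilpotent. Fix $w\ne0$, take $V$ and $\varphi$ from (8), and let $\mathfrak n$ be the ideal of nilpotent elements of $V$. The product of $\mathcal A(x^*+tw)$, restricted to $V$, is that of $V$ multiplied by $\varphi''(tw)/\varphi'(tw)$. This element must lie in $\mathfrak n$ for all small $t$, so all $a_k\in\mathfrak n$.

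A Newton step therefore sends $\zeta\in V$ into $\mathfrak n\zeta^2$. After $j$ steps the error lies in $\mathfrak n^{2^j-1}$, which is zero once $2^j-1\ge n$. The $j$-th iterate is analytic and equals $x^*$ along every line through $x^*$, hence in a neighbourhood. □

**Remark 5.6.** Without the hypotheses of Theorem 5.4, the two tests do not imply (ii). For

$$F(x)=\big(x_1,\ x_2+\tfrac1{20}x_1^5,\ x_3-\tfrac14x_1^4,\ x_4+x_1x_2+\tfrac12x_1^2x_3\big)$$

we have $u^2u^2=u^4=0$, and both terms of $\Delta_2(u)$ equal $(0,0,0,-3x_1^2u_1^4)$. So (14) holds. However, $B_3[u,u,B_4[u,u,u,u]]=(0,0,0,-6u_1^6)$ while $B_4[u,u,u,B_3[u,u,u]]=0$, and these monomials have the same image.

## 6. When only the barrier is inactive

The condition singled out in [16] is $R=Q^2+O_3$. It is sufficient for (2) to have order eight, but it is not necessary. Simple Jordan algebras of dimension at least three are not associative, so by the next theorem the inversions of Theorem 5.4 violate the condition, and yet they keep every scalar order. The bound of [16, Theorem 4.4] should thus be read as a statement about general systems, and not about each system with $R\ne Q^2+O_3$.

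The systems satisfying the condition can be described completely. The passage between flat connections and associativity used below is standard in the theory of Frobenius manifolds [9, 19].

**Theorem 6.1.** *The following are equivalent.*

(i) *$R=Q^2+O_3$ near every root.*

(ii) *Every $\mathcal A(x)$ is associative.*

(iii) *$F'^{-1}F''=\Psi''$ for some analytic $\Psi:D\to\mathbb R^n$.*

*In that case (2) has order at least eight at every root, and $\Psi$ solves the oriented associativity equations*

$$\Psi''[\Psi''[a,b],c]=\Psi''[a,\Psi''[b,c]]. \tag{24}$$

*Every analytic solution of (24) on $D$ arises from such an $F$, unique up to an affine change of its values.*

*Proof.* Condition (i) says that $u^2c=u(uc)$ at every point. Polarising gives $2(ab)c=a(bc)+b(ac)$. Subtracting the same identity with $a$ and $c$ interchanged gives $3(ab)c=3a(bc)$. So (i) and (ii) are equivalent. By (5), (ii) holds exactly when $(\partial_hB_2)[a,b]$ is symmetric in $h,a,b$. On a convex domain this is (iii), and (24) follows.

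Given a solution of (24), put $L_h=\Psi''[h,\cdot\,]$. Then $\partial_aL_b=\partial_bL_a$ and $L_aL_b=L_bL_a$. The system $\partial_hZ=ZL_h$ therefore has an invertible solution, unique up to a constant left factor. Since $(\partial_aZ)b$ is symmetric in $a$ and $b$, we have $Z=F'$ for some $F$.

Finally, $x^*=y-\frac12u^2+O_3$ gives $J^{-1}F'(x^*)=I-P_1-2R+O_3$. Since $P_1^2=4Q^2+O_3$ and $z-x^*=O_4$, we find, as in [16],

$$x_+-x^*=\big(2(R-Q^2)+O_3\big)(z-x^*).$$

Under (ii) the first factor is $O_3$, and the second is $O_5$ by (10). □

For an example, let $\mu_0,\dots,\mu_n>0$ and, on the domain $0=x_0<x_1<\dots<x_n$, put

$$F_k(x)=\int_{x_{k-1}}^{x_k}\prod_{j=0}^n|t-x_j|^{\mu_j}\,dt,\qquad k=1,\dots,n. \tag{25}$$

The system $F(x)=b$ is a Schwarz–Christoffel parameter problem [8]. It asks for the prevertices of an unbounded, possibly self-overlapping polygon with angles $\pi(1+\mu_j)$ and finite side lengths $b_k$. The differential equations used below are the classical ones for these integrals, and the associated flat connections are studied in [7].

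**Proposition 6.2.** *The system (25) has invertible Jacobian and is irreducible. The scheme (2) has order at least eight at every root. If $n\ge3$, then $\Phi_2$ has order exactly four at almost every root.*

*Proof.* If $F'(x)a=0$, then $\sum_{j\ge1}\mu_ja_j/(t-x_j)$ has zero weighted mean on each of the $n$ intervals, and so vanishes somewhere in each. Its numerator has degree less than $n$, whence $a=0$.

Now let $x_0$ vary too. As $F$ is translation invariant, we may identify $\mathbb R^n$ with $\mathbb R^{n+1}$ modulo $(1,\dots,1)$. Let $\epsilon_0,\dots,\epsilon_n$ be the images of the coordinate vectors. For $i\ne j$, partial fractions give

$$(x_i-x_j)\,\partial_i\partial_jF=\mu_i\partial_jF-\mu_j\partial_iF.$$

This holds for large exponents by differentiation under the integral, and in general by analytic continuation in the exponents. Translation invariance gives $F''[a,b]=-\sum_{i<j}(a_j-a_i)(b_j-b_i)\,\partial_i\partial_jF$. Hence

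$$ab=\sum_{i<j}\frac{(a_j-a_i)(b_j-b_i)}{x_j-x_i}\,r_{ij},\qquad r_{ij}=\mu_i\epsilon_j-\mu_j\epsilon_i. \tag{26}$$

This is $\Psi''[a,b]$ for $\Psi=\sum_{i<j}(x_j-x_i)\log(x_j-x_i)\,r_{ij}$, so Theorem 6.1 applies.

Let $W\ne0$ be an ideal of every $\mathcal A(x)$. The functions $1/(x_j-x_i)$ are linearly independent. By (26), $r_{ij}\in W$ whenever some $w\in W$ has $w_i\ne w_j$, and this happens for at least one pair. The $j$-th coordinate of $r_{ij}$ differs from all its others, so $r_{lj}\in W$ for every $l\ne j$. These vectors span $\mathbb R^n$, and $F$ is irreducible.

Finally, $\det F'$ is homogeneous of positive degree, hence not constant. For $n\ge3$ the associative algebra (26) is not a simple Jordan algebra, so (14) fails by Theorem 5.4. Since $\Delta_1=0$, we have $\Delta_2\ne0$ almost everywhere, and (10) completes the proof. □

## 7. Concluding remarks

Whether a system inherits the scalar theory of convergence order is governed by the multiplication $F'^{-1}F''$ and by the way it varies with the point. If the multiplication is associative, the two-Jacobian scheme (2) keeps order eight, and this happens for fully coupled systems of every size. Keeping the order of every method is much more restrictive. Among irreducible analytic systems with non-constant Jacobian determinant, it leaves only real equations, complex equations and Jordan inversions.

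Two questions remain open. We do not know whether there is an irreducible system with $n\geq2$ and constant Jacobian determinant all of whose roots are scalar-like; by Proposition 5.5, Newton's method would solve it locally in finitely many steps. We have also not classified the systems that pass the first test alone. That class contains both the Jordan inversions and all the systems arising from (24).
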